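# Logarithmic Pruning Needs No Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

A random network with logarithmically many neurons per target weight contains a subnetwork that approximates the target. Orseau, Hutter and Rivasplata proved this for hyperbolically distributed weights, with the mask supplied by an oracle. Uniform weights also give logarithmic bounds, so the hyperbolic distribution has looked like a device of the proof. We show that it does more: each connection can decide by itself, from its own gradient, when to be pruned and when to be restored. A score update with hysteresis matches the regret guarantee of gradient descent up to any accuracy $\varepsilon$, with only polylogarithmic overparameterization. The same update on uniform weights needs polynomial overparameterization, as do ordinary straight-through scores on any weights. We also determine the speed of the update: with $m$ connections per weight, the optimal number of steps is $\varepsilon^{-2}\exp(\Theta(\log^2(1/\varepsilon)/m))$, up to constant factors.

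## 1 Introduction

A neural network can be fitted without changing any of its weights. Zhou et al. (2019) and Ramanujan et al. (2020) attach a score to each random weight, train the scores by backpropagation, and keep the connections that score highly. Malach et al. (2020) proved that good subnetworks exist once the random network is polynomially larger than the target. Orseau et al. (2020) and Pensia et al. (2020) then obtained logarithmic bounds.

These bounds rest on precise coordination. Each target weight is written as a sum of a few random weights, and the right subset is computed from all of their values. A score-based algorithm has no such coordinator, since each connection follows its own gradient.

The two logarithmic proofs use different distributions. Pensia et al. use uniform weights. Orseau et al. use the hyperbolic density, proportional to $1/|v|$, which supplies a few weights at every order of magnitude. We ask whether this spread of magnitudes can replace the coordinator.

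We show that it can, provided that larger weights are slower to change their state. The connections then behave collectively like gradient descent on the target's weights, on every sequence of gradients. This yields subnetworks that minimize convex losses, approach stationary points of smooth non-convex losses, and imitate deep ReLU networks under layer-wise supervision.

**How this paper is organized.** Section 2 defines the pruning rule and Section 3 states the problem. Section 4 gives a deterministic regret bound for arbitrary weights. We construct the random network in Section 5 and give the main results in Section 6. The central technical proofs are in Section 7. The remaining proofs are in Appendix A.

## 2 Notation and definitions

Write $\sigma(x)=x_+=\max\{0,x\}$ and $\varphi=(1+\sqrt5)/2$. A *target network* $F=F_\ell$ has widths $n_0,\dots,n_\ell$ and is defined by $F_0(x)=x$ and $F_i(x)=\sigma(W_i^*F_{i-1}(x))$. Its weights lie in $[-w_{\max},w_{\max}]$. The number $F_{\max}$ bounds the absolute entries of $F_i(x)$ for $i<\ell$ and for $x$ in the input set $\mathcal X$.

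To make every layer's input nonnegative, we rewrite the first layer as $(W_1^*,-W_1^*)$ applied to $(\sigma(x),\sigma(-x))$. After this doubling, $N$ denotes the number of weights and $n_{\max}$ the largest width.

A *bundle* is a list of *gates*. Gate $s$ has a fixed weight $v_s\ne0$ and a fixed threshold $\tau_s>0$. Its state consists of a mask bit $b_s\in\{0,1\}$ and a score $z_s\in[0,\tau_s]$. The *virtual weight* $\hat w=\sum_s b_sv_s$ lies in the *range*

$$I=\Big[-\sum_s(-v_s)_+,\ \sum_s(v_s)_+\Big],\qquad\text{of length } S=\sum_s|v_s|.$$

In round $t$ the bundle presents its current virtual weight $\hat w_t$ and receives a gradient $g_t\in[-1,1]$. All gates then apply the **hysteresis rule**:

$$z_s\leftarrow \operatorname{clip}_{[0,\tau_s]}\big(z_s-\operatorname{sgn}(v_s)\,g_t\big),\qquad
b_s\leftarrow\begin{cases}0&\text{if }z_s=0,\\ 1&\text{if }z_s=\tau_s,\\ b_s&\text{otherwise.}\end{cases}\tag{1}$$

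If $g_t$ is the derivative of a loss with respect to $\hat w$, then backpropagation assigns the derivative $v_sg_t$ to $b_s$. Thus (1) is a projected straight-through step on $z_s/\tau_s$, with learning rate $1/(|v_s|\tau_s)$.

The *regret* of the bundle is

$$R(T)=\sup\ \sum_{t=1}^T g_t(\hat w_t-u),$$

where the supremum is over all initial states, all $g_1,\dots,g_T\in[-1,1]$ and all real $u\in I$. The bundle is *$(\varepsilon,T_0)$-trainable* if $R(T)\le\varepsilon(T+T_0)$ for every $T$.

For comparison, projected gradient descent on a real weight in a unit interval satisfies this inequality with $T_0=O(\varepsilon^{-2})$ (Zinkevich, 2003).

## 3 Objective

**Objective:** Construct a random network $G$ in which each target weight is replaced by a trainable bundle. A gate's threshold may depend on its own weight, but not on the other weights or on the target.

**Question:** How many gates per bundle are needed for accuracy $\varepsilon$?

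With a coordinator the problem is easy: train real weights on the side and decompose them after every step. Without one, two natural attempts fail.

**Proposition 1 (Two polynomial barriers).** Consider $m$ gates, and let $v_{\min}=\min_s|v_s|$.

1. *Ordinary scores.* Fix any weights, initial scores and rates $\eta_s$. Suppose the scores follow $z_s\leftarrow z_s-\eta_sv_sg_t$. Suppose $b_s=1$ exactly when $z_s$ exceeds a common cutoff, which may change arbitrarily over time, or exactly when $|z_s|$ does. Then at least half of the targets in $[-1,1]$ are at distance at least $1/(18m^2)$ from every reachable virtual weight.
2. *Hysteresis without small weights.* Fix any weights and thresholds, and start (1) with all bits and scores equal to zero. For one of the targets $w^*=\pm v_{\min}/2$, training on the loss $|\hat w-w^*|$ has error at least $v_{\min}/2$ in every round.

Part 1 covers the basic edge-popup update of Ramanujan et al. when it is applied to a bundle. For uniform weights on $[-1,1]$ we have $P(v_{\min}\le2\varepsilon)\le2\varepsilon m$, so part 2 forces $m=\Omega(1/\varepsilon)$. Yet accurate masks already exist for $m=O(\log(1/\varepsilon))$ (Lueker, 1998).

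## 4 Regret of a Bundle

The following lemma reduces a statement about all gradient sequences to one inequality per gate. It involves no randomness.

**Lemma 2 (Regret of hysteresis).** Define the *defect* of a bundle by

$$D=\max_j\sum_{s:\,\tau_s\le\tau_j}|v_s|\left(\frac{2(\tau_s+1)}{\tau_j}-1\right).\tag{2}$$

Then

$$R(T)\le DT+3\sum_s|v_s|(\tau_s+1).$$

In particular, if all thresholds are at least 1, then $R(T)\le DT+6S\max_s\tau_s$.

We prove the lemma in Section 7. Gates with thresholds well below $\tau_j$ contribute negative terms to (2), so $D$ can be exponentially small in the number of gates.

**Example 3.** Fix $0<\rho<1$. For $s=1,\dots,m$, let $v_s=\rho^s$ and $\tau_s=(v_s/v_m)^2$. The $j$th sum in (2) equals

$$\rho^j\,\frac{1-\rho-\rho^2}{1-\rho^3}+O(\rho^m).$$

Hence $D=O(\rho^m)$ exactly when $\rho\ge1/\varphi$. This is also the condition in the golden-ratio decomposition of Orseau et al.

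## 5 Construction of the ReLU Network $G$ and Main Ideas

Fix an accuracy $0<\varepsilon_w\le w_{\max}$, an exponent $0<a\le1$ and an integer $m$. Set

$$k=\ln\frac{16w_{\max}}{\varepsilon_w},\qquad \theta=\frac m{8k},\qquad \alpha=\frac{\varepsilon_w}{4\theta},\qquad \beta=\frac{4w_{\max}}\theta,\qquad \mu=\frac{\ln(\alpha\beta)}4 .$$

Note that $\beta/\alpha=e^k$.

Between layers $i-1$ and $i$, insert a fully connected ReLU layer with $mn_{i-1}$ neurons. All weights of the resulting network $G$ are independent and hyperbolic: the sign is uniform, and the logarithm of the magnitude is uniform on $[\mu-k,\mu+k]$.

As in Pensia et al., assign $m$ intermediate neurons to each input of the layer, and mask their other incoming connections. A path with incoming weight $c$ and outgoing weight $c'$ then computes

$$c'\sigma(cy)=v\,\sigma(\operatorname{sgn}(c)\,y),\qquad v=|c|\,c'.$$

The path becomes a gate if $\big|\ln|c|-\mu\big|\le k/2$ and $\alpha\le|v|\le\beta$. Its bit masks the outgoing connection, and its threshold is

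$$\tau=(|v|/\alpha)^{1+a}.\tag{3}$$

The outgoing connection of every other path is masked permanently. Each of these decisions uses only the two weights on the path.

For a given input and output neuron, the gates with $c>0$ form a bundle acting on $\sigma(y)$. Those with $c<0$ form a bundle acting on $\sigma(-y)$, which matters only in the first layer. The pruned network $\hat G$ is therefore exactly a network of the target architecture, with $N$ virtual weights $\hat W$. We write $\mathcal B$ for the product of their ranges.

The analysis uses three ideas.

**Oscillations.** Suppose the cumulative negative gradient rises by $\Delta\ge\tau$ and then falls back. A gate with positive weight misses the first $\tau$ of the rise and stays on for the first $\tau$ of the fall. Its gain is about $v(\Delta-2\tau)$. Slow gates lose on this oscillation and fast gates gain.

**A common decomposition.** Any gradient sequence can be split into oscillations, and one list of amplitudes serves all thresholds at once. It is therefore enough that the fast gates pay for the slow ones at each amplitude.

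**Equal mass at every scale.** Suppose the magnitudes have intensity $\theta\,dv/v$, and let $h$ be the magnitude whose threshold is $\Delta$. Ignoring the cutoff $\alpha$, the mean gain per unit of amplitude is

$$\theta\int_0^h\big(1-2(v/h)^{1+a}\big)\,dv=\frac{a}{2+a}\,\theta h.$$

So thresholds proportional to the weights break even at every scale, and any $a>0$ leaves a margin that absorbs the sampling fluctuations.

## 6 Theoretical Results

Our central theorem says that the masks of $G$ compete with all real-valued weights.

**Theorem 4 (Pruning without an oracle).** Let $0<\delta<1$, and construct $G$ as above with

$$m\ge 352\,a^{-2}\,k\,\ln\frac{4mN}\delta .$$

Put $T_0=3(16w_{\max}/\varepsilon_w)^{2+a}$. With probability at least $1-\delta$, each of the $N$ bundles is $(\varepsilon_w,T_0)$-trainable, and its range contains $[-w_{\max},w_{\max}]$ and has length at most $6w_{\max}$.

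On this event, for every initial state, every $T\ge T_0$, all $g_1,\dots,g_T\in[-1,1]^N$ and every $W\in\mathcal B$,

$$\frac1T\sum_{t=1}^T\langle g_t,\hat W_t-W\rangle\le2N\varepsilon_w.\tag{4}$$

*Proof.* **Step 1. Product weights.** Fix a bundle. Its $m$ candidate paths are independent. With probability $1/4$, the incoming weight $c$ of a candidate has the required sign and satisfies $\big|\ln|c|-\mu\big|\le k/2$.

Given such a $c$, the sign of $v$ is uniform, and $\ln|v|$ is uniform on an interval of length $2k$. This interval contains $[2\mu-k/2,\,2\mu+k/2]=[\ln\alpha,\ln\beta]$. So each candidate contributes a weight with density

$$\frac1{16k|v|}=\frac{\theta}{2m|v|}\qquad\text{on }\alpha\le|v|\le\beta,$$

and otherwise contributes nothing.

**Step 2. Defect and range.** Apply Lemma 9 of Section 7. Except with probability $(2m+2)e^{-a^2\theta/44}\le\delta/N$, the bundle satisfies $D\le\varepsilon_w$, $S\le6w_{\max}$ and $I\supseteq[-w_{\max},w_{\max}]$. Take a union bound over the $N$ bundles.

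**Step 3. Regret.** The thresholds lie in $[1,e^{(1+a)k}]$, so Lemma 2 gives

$$R(T)\le\varepsilon_wT+36w_{\max}e^{(1+a)k}\le\varepsilon_w(T+T_0).$$

Summing over the bundles proves (4). ∎

**Remark 5.** It suffices to take $m=O\big(a^{-2}k\log\frac{Nk}{a\delta}\big)$, whatever the length of training. The gradients may be noisy, adversarial, or dependent on all the weights of $G$. In particular, if $g_t$ is a subgradient at $\hat W_t$ of a convex loss $L_t$, then (4) gives

$$\frac1T\sum_tL_t(\hat W_t)\le\min_{W\in\mathcal B}\frac1T\sum_tL_t(W)+2N\varepsilon_w.$$

Every loss on the left is that of an actual subnetwork.

We next recover the approximation theorem of Orseau et al., with the rule in place of the oracle. We assume that each target layer can be evaluated as a black box.

In each round, run $\hat G$ on some input. Let $\bar y_i$ be the input to its $i$th virtual layer, scaled to unit norm (or zero if that input is zero). Give this layer the gradient

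$$\frac{r_i\,\bar y_i^{\top}}{6w_{\max}\sqrt{n_{\max}}},\qquad r_i=\sigma(\hat W_i\bar y_i)-\sigma(W_i^*\bar y_i).\tag{5}$$

This is the GLM-tron signal of Kakade et al. (2011). All layers are updated simultaneously.

**Corollary 6 (Finding the ticket).** Let $0<\varepsilon\le\Pi$ and $0<\zeta<1$, and take

$$\varepsilon_w=\min\left\{w_{\max},\ \frac{\zeta\varepsilon^2}{48\,\ell Nw_{\max}\sqrt{n_{\max}}\,\Pi^2}\right\}.$$

On the event of Theorem 4, the following holds for every target satisfying

$$\sqrt{n_{\max}}\,F_{\max}\prod_{i=2}^\ell\max\{1,\|W_i^*\|_2\}\le\Pi.$$

For every $T\ge T_0$ and all inputs $x_1,\dots,x_T\in\mathcal X$, in all but $\zeta T$ rounds the current subnetwork satisfies $\|\hat G(x_t)-F(x_t)\|_2\le\varepsilon$.

In particular, suppose $x_t$ is chosen to have error above $\varepsilon$ whenever such an input exists. Then some round has $\sup_{x\in\mathcal X}\|\hat G(x)-F(x)\|_2\le\varepsilon$.

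*Proof.* The entries of $\hat W_i-W_i^*$ are at most $6w_{\max}$ in magnitude, so the entries of (5) lie in $[-1,1]$. Since $(\sigma(p)-\sigma(q))(p-q)\ge(\sigma(p)-\sigma(q))^2$, we have

$$\langle r_i\bar y_i^\top,\hat W_i-W_i^*\rangle\ge\|r_i\|_2^2.$$

By (4), the time average of $\sum_i\|r_i\|_2^2$ is at most $12Nw_{\max}\sqrt{n_{\max}}\,\varepsilon_w\le\zeta\varepsilon^2/(4\ell\Pi^2)$. By the Markov and Cauchy–Schwarz inequalities, all but $\zeta T$ rounds satisfy

$$\xi:=\sum_i\|r_i\|_2\le\frac{\varepsilon}{2\Pi}\le\frac12.$$

In such a round, let $e_i$ be the distance between the outputs of layer $i$ in the two networks. Then $e_0=0$. Since $\sigma$ is positively homogeneous and 1-Lipschitz,

$$e_i\le\|W_i^*\|_2\,e_{i-1}+\|r_i\|_2\big(e_{i-1}+\sqrt{n_{\max}}\,F_{\max}\big).$$

We have $\|W_i^*\|_2+\|r_i\|_2\le\max\{1,\|W_i^*\|_2\}\exp(\|r_i\|_2)$. Unrolling the recursion therefore gives $e_\ell\le\Pi\,\xi\exp(\xi)\le\varepsilon$. ∎

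Suppose $w_{\max}=1$, $F_{\max}\le1$ and $\|W_i^*\|_2\le1$, and take $a=1$ and $\zeta=1/2$. The intermediate layers then have width $O\big(n_{\max}\log^2\frac{\ell n_{\max}}{\varepsilon\delta}\big)$, and the number of rounds is polynomial in $\ell n_{\max}/\varepsilon$. This width is within one logarithmic factor of the existence bound of Pensia et al. Without the spectral norm assumption, $k$ grows linearly with the depth, as in Orseau et al., and our bound on the number of rounds becomes exponential in the depth.

End-to-end losses are not convex. For these we add a proximal term, as Davis and Grimmer (2019) do for real weights.

**Corollary 7 (Non-convex losses).** Work on the event of Theorem 4. Let $L$ have an $H$-Lipschitz gradient on $\mathcal B$. Suppose each round supplies a conditionally unbiased estimate $\tilde g_t$ of $\nabla L(\hat W_t)$, and let $C$ be a constant with $\|\tilde g_t\|_\infty+6Hw_{\max}\le C$.

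Run $E$ epochs of $\lceil T_0\rceil$ rounds. In epoch $j$, use

$$g_t=\big(\tilde g_t+H(\hat W_t-\bar W_j)\big)/C.$$

Here $\bar W_1$ is the initial subnetwork, and $\bar W_{j+1}$ is a uniformly chosen iterate of epoch $j$. Then

$$\frac1E\sum_{j=1}^E\mathbb E\|\mathcal G(\bar W_j)\|_2^2\le4H\left(\frac{L(\bar W_1)-\min_{\mathcal B}L}E+2CN\varepsilon_w\right),$$

where $\mathcal G(W)=2H\big(W-\operatorname{proj}_{\mathcal B}(W-\nabla L(W)/(2H))\big)$ is the projected gradient.

*Proof.* Condition on the past at the start of epoch $j$. The function $L_j(W)=L(W)+\frac H2\|W-\bar W_j\|_2^2$ is convex on $\mathcal B$, and $Cg_t$ is an unbiased estimate of its gradient. Let $P=\bar W_j-\mathcal G(\bar W_j)/(2H)\in\mathcal B$. Taking expectations in (4) gives

$$\mathbb E\,L(\bar W_{j+1})\le\mathbb E\,L_j(\bar W_{j+1})\le L_j(P)+2CN\varepsilon_w.$$

The projection inequality gives $\langle\nabla L(\bar W_j),P-\bar W_j\rangle\le-2H\|P-\bar W_j\|_2^2$. By smoothness,

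$$L_j(P)\le L(\bar W_j)-H\|P-\bar W_j\|_2^2=L(\bar W_j)-\frac{\|\mathcal G(\bar W_j)\|_2^2}{4H}.$$

Summing over $j$ proves the claim. ∎

The constants $H$ and $C$ affect the required size of $G$ only through $\ln(1/\varepsilon_w)$. For a non-smooth ReLU loss, the corollary applies to its convolution with a narrow smooth kernel, whose gradient can be estimated at randomly perturbed virtual weights.

Finally, we show that the extra exponent $a$ in $T_0$ cannot be removed at logarithmic size, whatever the weights and thresholds.

**Theorem 8 (Speed against size).** Let $0<\varepsilon\le1/32$.

1. Every $(\varepsilon,T_0)$-trainable bundle with $m$ gates and $S\ge1$ satisfies
$$T_0\ge\frac1{128\varepsilon^2}\exp\left(\frac{\ln^2(1/(32\varepsilon))}m\right).$$
It also has a weight with magnitude in $[h/(2m),h]$ for every $h\in[4\varepsilon,1/m)$.
2. For every $m\ge1+3\ln(9/\varepsilon)$, there is such a bundle with
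$$T_0=\frac{162}{\varepsilon^2}\exp\left(\frac{14\ln^2(9/\varepsilon)}{m-1}\right).$$

Thus, as $\varepsilon\to0$, reaching accuracy $\varepsilon$ in $\varepsilon^{-2-a}$ rounds takes $\Theta(a^{-1}\log(1/\varepsilon))$ gates. Matching the $O(\varepsilon^{-2})$ rounds of gradient descent takes $\Theta(\log^2(1/\varepsilon))$ gates.

Part 1 also constrains the distribution. If $m$ independent samples form such a bundle with probability at least $1/2$, the distribution must give mass at least $1/(2m)$ to each of these ranges of magnitudes. In this coarse sense it has to resemble the hyperbolic distribution.

## 7 Technical lemmas: Oscillations and random weights

**Proof of Lemma 2.** If $v_s<0$, replace $(v_s,b_s,z_s)$ by $(-v_s,1-b_s,\tau_s-z_s)$. This preserves rule (1) and shifts $\hat w$ and $I$ by the same amount. We may therefore assume that all $v_s>0$ and $I=[0,S]$.

Let $U_t=-(g_1+\dots+g_t)$, with $U_0=0$. Write $(b_s^t,z_s^t)$ for the state after round $t$, and define the *gain* of gate $s$ by $\Gamma_s=-\sum_tb_s^{t-1}g_t$. The regret against $u$ equals $uU_T-\sum_sv_s\Gamma_s$.

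**Step 1. Amplitudes.** For $x\ge0$, define the upward truncated variation

$$V(x)=\max\sum_{i=1}^J(U_{q_i}-U_{p_i}-x),$$

where the maximum is over $J\ge0$ and $0\le p_1<q_1\le p_2<\dots<q_J\le T$.

The function $V$ is convex and piecewise linear with integer slopes, and it vanishes for large $x$. List its breakpoints as $\Delta_1\ge\Delta_2\ge\dots>0$, repeating each according to the jump in slope. Then

$$V(x)=\sum_i(\Delta_i-x)_+ .$$

Set $\Delta_1=0$ if the list is empty. We have $\sum_i\Delta_i=V(0)\le T$. We also have $U_T\le\Delta_1$, because $0=V(\Delta_1)\ge U_T-\Delta_1$.

**Step 2. One gate started at $(0,0)$.** Drop the index $s$. Define the overflow and underflow in round $t$ by

$$o_t=(z^{t-1}-g_t-\tau)_+,\qquad o'_t=(g_t-z^{t-1})_+ .$$

Both lie in $[0,1]$, and for $p\le q$,

$$U_q-U_p=z^q-z^p+\sum_{p<t\le q}(o_t-o'_t).\tag{6}$$

Let $O=\sum_to_t$. Since $z^q-z^p\le\tau$, identity (6) gives $V(\tau)\le O$.

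Call a maximal interval of times with $b^t=1$ a *run*, and let $J$ be the number of runs. All overflow occurs during runs. For a given run, let $p$ be the last earlier time with $z^p=0$, and let $q$ be the last time in the run with $z^q=\tau$.

The interval $(p,q]$ contains all the overflow of this run and no underflow, and these intervals are disjoint for different runs. By (6), their values $U_q-U_p-\tau$ add up to $O$. Hence $V(\tau)=O$, and $V(x)\ge V(\tau)+J(\tau-x)$ for all $x\ge 0$. Letting $x\uparrow\tau$ gives

$$J\le\#\{i:\Delta_i\ge\tau\}.$$

Suppose a run starts at time $t_1$. Let $t_2$ be the next time the gate switches off, or $T$ if it never does. The run contributes $U_{t_2}-U_{t_1}$ to the gain. By (6), this is at least the overflow of the run minus $\tau+o_{t_1}+o'_{t_2}\le\tau+2$. Therefore

$$\Gamma\ge V(\tau)-J(\tau+2)\ge\sum_{i:\,\Delta_i\ge\tau}(\Delta_i-2\tau-2).\tag{7}$$

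**Step 3. Arbitrary initial states.** Compare a gate with a reference copy started at $(0,0)$. Clipping is monotone, so the gate's score is always at least the reference score. The two states therefore coincide from the first time $t\ge1$ at which the gate's score is $0$ or the reference score is $\tau$.

Before that time, the reference is off and the gate never switches off. So the two gains differ by a single increment $U_q-U_p$, possibly with $p=q$, and underflow can occur in $(p,q]$ only at $q$. By (6), this increment is at least $-\tau-1$. Thus (7) holds from any initial state after subtracting $\tau+1$.

**Step 4. Summing over gates.** Let

$$K=\sum_sv_s(\tau_s+1),\qquad A(\Delta)=\sum_{s:\,\tau_s\le\Delta}v_s(\Delta-2\tau_s-2).$$

Steps 2 and 3 give $\sum_sv_s\Gamma_s\ge\sum_iA(\Delta_i)-K$.

If $\tau_j$ is the largest threshold not exceeding $\Delta$, then $A(\Delta)/\Delta\ge A(\tau_j)/\tau_j\ge-D$. If there is no such threshold, then $A(\Delta)=0$. Taking the smallest threshold in (2) shows that $D>0$, so $\sum_{i\ge2}A(\Delta_i)\ge-DT$.

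For the first amplitude, the terms omitted from $A(\Delta_1)$ are negative. Hence

$$A(\Delta_1)\ge S\Delta_1-2K\ge uU_T-2K.$$

Combining these bounds gives $uU_T-\sum_sv_s\Gamma_s\le DT+3K$. ∎

We now bound the defect of a random bundle.

**Lemma 9 (Hyperbolic bundles).** Let $\beta\ge6\alpha>0$ and $0<a\le1$. Suppose each of $m$ independent candidates contributes a weight with density $\theta/(2m|v|)$ on $\alpha\le|v|\le\beta$, and otherwise contributes nothing. Use the thresholds (3). With probability at least $1-(2m+2)e^{-a^2\theta/44}$,

$$D\le4\theta\alpha,\qquad S\le\tfrac32\theta\beta,\qquad I\supseteq[-\theta\beta/4,\ \theta\beta/4].$$

*Proof.* We may assume $a\theta\ge12$, since otherwise the probability bound is negative. For fixed $h\in[\alpha,\beta]$, define

$$X_h=\sum_{|v_s|\le h}\frac{|v_s|}h\left(2\Big(\frac{|v_s|}h\Big)^{1+a}-1\right),\qquad Y_h=\sum_{|v_s|\le h}\frac{|v_s|}h,\qquad Z_\pm=\sum_s\frac{(\pm v_s)_+}\beta .$$

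Their means satisfy

$$\mathbb EX_h=\theta\int_{\alpha/h}^1(2x^{1+a}-1)\,dx\le\theta\Big(\frac\alpha h-\frac a3\Big),\qquad \mathbb EY_h\le\theta,\qquad \mathbb EZ_\pm=\frac\theta2\Big(1-\frac\alpha\beta\Big)\ge\frac{5\theta}{12}.$$

Each is a sum of independent terms in $[-1,1]$, with total second moment at most $\theta\int_0^1x\,dx=\theta/2$. By Bernstein's inequality, a deviation of $d=a\theta/6$ in a given direction has probability at most

$$\exp\left(-\frac{d^2}{\theta+4d/3}\right)\le e^{-a^2\theta/44}.$$

Outside two such events we have $Z_\pm\ge\theta/4$, which is the claim about $I$.

Next, condition on candidate $j$ contributing a weight of magnitude $h$. Replace this candidate by an independent copy. The bounds for fixed $h$ apply to the modified sums, and these differ from the original sums by at most 2. Outside two further events for each $j$, we obtain

$$X_h\le\frac{\theta\alpha}h-\frac{a\theta}6+2\le\frac{\theta\alpha}h,\qquad Y_h\le\frac{7\theta}6+2\le\frac{3\theta}2 .$$

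Since $\tau_j\ge h/\alpha$, the $j$th sum in (2) is

$$hX_h+\frac{2hY_h}{\tau_j}\le\theta\alpha+3\theta\alpha.$$

Taking $j$ to be the gate of largest magnitude gives $S=hY_h\le\frac32\theta\beta$. ∎

The golden-ratio decomposition of Orseau et al. uses one weight from each of a sequence of geometric intervals. The next lemma shows that these same weights are trainable, for every ratio they allow except the endpoint $1/\varphi$.

**Lemma 10 (Golden-ratio bundles).** Let $1/\varphi<\rho<1$, and suppose $\beta\rho^s<|v_s|\le\beta\rho^{s-1}$ for $s=1,\dots,m$. Put

$$B=\frac\beta{1-\rho},\qquad \kappa=\frac{\rho^2+\rho-1}{\rho^2-\rho+1},\qquad \lambda=\frac\rho\kappa,\qquad \tau_s=\lambda^{m-s}.$$

Then $B\rho(1-\rho^m)\le S\le B$, and

$$R(T)\le3B\rho^{m-1}\,T+6B\lambda^{m-1}.$$

*Proof.* The bounds on $S$ are geometric sums. The condition $\rho>1/\varphi$ says that $\kappa>0$. Direct calculation gives

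$$\frac{1+\kappa}{1-\kappa}=\frac{\rho^2}{1-\rho},\qquad \rho\lambda=1+\frac{(1-\rho)(1-\rho^3)}{\rho^2+\rho-1}>1.\tag{8}$$

Fix $j$ and let $h=\beta\rho^{j-1}$. The gates with $\tau_s\le\tau_j$ are $s=j+i$ for $0\le i\le m-j$. By (8),

$$\sum_{i=0}^{m-j}|v_{j+i}|(2\lambda^{-i}-1)\le h\Big(1+2\sum_{i\ge1}\kappa^i-\sum_{i=1}^{m-j}\rho^{i+1}\Big)=\frac{h\rho^{m-j+2}}{1-\rho}=B\rho^{m+1}.$$

Since $\tau_j\ge\rho^{j-m}$, the rest of the $j$th sum in (2) is

$$\frac2{\tau_j}\sum_{s\ge j}|v_s|\le\frac{2\rho^{m-j}h}{1-\rho}=2B\rho^{m-1}.$$

Hence $D\le3B\rho^{m-1}$, and Lemma 2 applies. ∎

For their choice $\rho=2/3$, consecutive thresholds differ by the factor $14/3$. In this lemma a gate uses only its sign and the index of its interval. So the rule attains exponentially small error while reading each weight only to within a constant factor.

## 8 Related Work

The hyperbolic distribution, product weights and geometric intervals come from Orseau et al. (2020), who also ask whether pruning could be the main role of gradient descent. The sharing of intermediate neurons between outputs comes from Pensia et al. (2020). Explicit constructions of logarithmic tickets solve a subset-sum instance for each known target weight; see Kumar and Natale (2026).

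Score-based methods have been supported mainly by experiments. Christopherson et al. (2026) identify extraction as the central difficulty. They prove that their parameterization can represent every mask, and note that this does not guarantee convergence. Ye et al. (2020) obtain exponential rates for greedy pruning, but they refit real coefficients. For straight-through training of quantized weights, the bounds of Li et al. (2017) have an error floor set by the quantization step. We know of no earlier guarantee for per-connection score updates at polylogarithmic overparameterization.

Thresholds and hysteresis have been used empirically to suppress weight flips in low-precision training (Helwegen et al., 2019; Lee et al., 2022). A single gate is a form of Page's (1954) cumulative-sum test. The convexity of truncated variation, and its evaluation at alternating extrema, appear in Łochowski (2011, Theorem 2.3 and Fact 2.4). Steps 1 and 2 of the proof of Lemma 2 reprove the discrete case. Accounting for hysteresis cycle by cycle is the rainflow method of mechanics (Brokate and Sprekels, 1996). Our contribution is to balance gates of different scales so that their sum has small regret, and to determine what this costs.

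## 9 Conclusion

Hyperbolic weights let independent gradient updates find tickets at polylogarithmic overparameterization. Under the same rule, uniform weights need polynomial overparameterization, although equally accurate tickets exist among them.

Our guarantees concern most rounds or a random iterate, rather than the last one. They also use a fixed wiring in which each intermediate neuron keeps one input. It remains open whether hysteresis has a similar effect in densely connected layers, where different gates receive different gradients.

## Appendix A Technical Results

**Proof of Proposition 1.** *Part 1.* At every time, $z_s=z_s^0+\eta_sv_sU$ for a scalar $U$ common to all gates. With cutoff $c$, the mask is determined by the signs of the $2m$ affine functions $z_s^0+\eta_sv_sU\pm c$ of $(U,c)$.

An arrangement of $2m$ lines has at most $8m^2+1\le9m^2$ vertices, edges and cells in total. So at most $9m^2$ virtual weights are reachable. Their neighborhoods of radius $1/(18m^2)$ have total length at most 1.

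*Part 2.* Let $\nu=\min_s\lceil\tau_s\rceil$, and call the gates attaining this minimum *fast*. By symmetry, assume that some fast gate has positive weight, and take $w^*=v_{\min}/2$.

The gradient is $-1$ for the first $\nu$ rounds. After them exactly the positive fast gates are on, so $\hat w\ge v_{\min}$. The gradient is then $+1$ for $\nu$ rounds. After these exactly the negative fast gates are on, so $\hat w\le0$. The two phases alternate forever. The other gates never switch, since their scores stay in $[0,\nu]$, below their thresholds. ∎

**Proof of Theorem 8.** For part 1, assume $v_s>0$ as in the proof of Lemma 2. Order the gates so that $\nu_s=\lceil\tau_s\rceil$ is nondecreasing, and define

$$\Phi_j=2\varepsilon+\sum_{s\le j}v_s,\qquad Q_j=\sum_{s\le j}v_s\nu_s,\qquad x_j=\frac{v_j}{\Phi_{j-1}} .$$

**Step 1. Periodic gradients.** Start every gate at $(0,0)$. Supply $\nu_j$ gradients equal to $-1$, followed by $\nu_j$ gradients equal to $+1$. All gates return to $(0,0)$.

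A gate with $\nu_s\le\nu_j$ is on for $\nu_j-\nu_s$ rounds of the first half and $\nu_s$ rounds of the second. The other gates stay off. Against any comparator, the regret of this period is $\sum_{\nu_s\le\nu_j}v_s(2\nu_s-\nu_j)$.

The period can be repeated indefinitely, so this quantity is at most $2\varepsilon\nu_j$. Its terms with $s>j$ are positive, and dropping them gives

$$2Q_j\le\nu_j\Phi_j.\tag{9}$$

Since $Q_j\ge v_j\nu_j$, it follows that $v_j\le\Phi_{j-1}$, and hence $\Phi_j\le2\Phi_{j-1}$.

**Step 2. Every scale occurs.** Let $4\varepsilon\le h<1/m$. Since $S\ge1$, there is a first $j$ with $v_j>h$. The earlier weights are at most $h$, and their sum is at least $v_j-2\varepsilon>h/2$. So one of them lies in $[h/(2m),h]$.

**Step 3. Growth of the thresholds.** By (9),

$$Q_{j-1}=Q_j-v_j\nu_j\le Q_j\Big(1-\frac{2v_j}{\Phi_j}\Big)=Q_j\,\frac{1-x_j}{1+x_j}.$$

Using $\Phi_j=(1+x_j)\Phi_{j-1}$, we obtain

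$$\frac{Q_{j-1}}{\Phi_{j-1}^2}\le(1-x_j^2)\frac{Q_j}{\Phi_j^2}\le e^{-x_j^2}\frac{Q_j}{\Phi_j^2}.\tag{10}$$

Let $p$ be the first index with $\Phi_p\ge4\varepsilon$. Then $\Phi_p<8\varepsilon$ and $Q_p\ge\Phi_p-2\varepsilon\ge\Phi_p/2$, so $Q_p/\Phi_p^2\ge1/(16\varepsilon)$.

Let $q$ be the last index with $\Phi_q\le1/2$. Then $p\le q<m$ and $\Phi_q>1/4$. With $k_0=\ln(1/(32\varepsilon))$, we have

$$\sum_{p<j\le q}x_j\ge\ln(\Phi_q/\Phi_p)\ge k_0,$$

so $\sum_{p<j\le q}x_j^2\ge k_0^2/m$ by Cauchy–Schwarz. Now (9) and (10) give

$$\nu_q\ge\frac{2Q_q}{\Phi_q}\ge\frac{e^{k_0^2/m}}{32\varepsilon}.$$

**Step 4. Constant gradients.** Start at $(0,0)$ again and supply $\nu_q$ gradients equal to $-1$. The gates $s>q$ have total weight at least $1/2$ and are off in all these rounds. The regret against $u=S$ is therefore at least $\nu_q/2$. Thus $\nu_q/2\le\varepsilon(\nu_q+T_0)$, which gives $T_0\ge\nu_q/(4\varepsilon)$ and proves part 1.

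**Step 5. The upper bound.** Let $x=\ln(9/\varepsilon)/(m-1)\le1/3$. Apply Lemma 10 with $\rho=e^{-x}$ and $B=3$. Then $S\ge3\rho(1-\rho^m)\ge1$ and $3B\rho^{m-1}=\varepsilon$.

We have $\rho^2+\rho-1\ge0.22$ and $(1-\rho)(1-\rho^3)\le3x^2$, so (8) gives $\rho\lambda\le e^{14x^2}$. Hence

$$\frac{6B\lambda^{m-1}}\varepsilon\le\frac{162}{\varepsilon^2}\,e^{14x^2(m-1)},$$

which proves part 2. ∎
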